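\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{dsfont}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\F}{\mathbb{F}_2}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimizing Alternating Layered Quantum Circuits of Logarithmic Depth Requires Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating layered circuits of logarithmic depth are a standard example of a trainable variational model, and their local costs can be evaluated in polynomial time from classical shadows. It has remained open whether these costs can also be minimized in polynomial time. We show that they cannot, under standard types of hardness assumptions. On a $D$-dimensional lattice, training at depth $d$ takes time $2^{d^{D+1\pm o(1)}}$, which is exponential in the number of gates in a light cone. On a ring of $n$ qubits, the threshold for efficient training is therefore depth $(\log n)^{1/2+o(1)}$. The lower bound applies even when the input state is known exactly, cost zero is attainable, and the goal is only to beat random parameters by a constant. For the quantum autoencoder it follows from the exponential time hypothesis. For state preparation it follows from the subexponential hardness of Ring-LWE, and persists when the trained circuit may have depth $2^{d^{\Omega(1)}}$. The same argument shows that the exponent $D+1$ in the best known algorithms for learning shallow states and shallow unitaries is optimal.
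\end{abstract}

\section{Introduction}

A variational quantum algorithm (VQA) tunes the parameters of a quantum circuit until a cost function is small. Much of the theory of VQAs asks which circuit families can be trained. The usual positive example is the alternating layered ansatz, a brickwork of two-qubit gates on a ring of $n$ qubits. With a local cost and depth $d=O(\log n)$, it can avoid barren plateaus \citep{Cerezo2021}. \citet{Basheer2022} showed that in this regime the cost can be evaluated classically, in polynomial time, from random Pauli measurements of the input state. They called their method Alternating Layered Shadow Optimization (ALSO), and combined it with heuristic optimizers to find state preparation circuits and quantum autoencoders.

This leaves the complexity of the search itself. Evaluation is efficient because the light cone of an output qubit contains $O(d)$ qubits. The same light cone contains $\Theta(d^2)$ gates, so searching it exhaustively takes quasi-polynomial time at logarithmic depth. Algorithms that learn a shallow circuit for an unknown state or unitary meet the same obstacle \citep{Huang2024,Landau2024,Kim2024}. It has been overcome for random circuits \citep{Fefferman2024,Arunachalam2026}, but not in general. Is the difficulty of training set by the qubits of a light cone, or by its gates?

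We show that it is set by the gates, in every lattice dimension $D$. The data collected by ALSO suffice to find a global optimum, up to any constant error, in time $\poly(n)\,2^{O(d^{D+1}\log d)}$ (Theorem~\ref{th:upper}). Our main results are matching lower bounds for both applications of ALSO. Below, costs lie in $[0,1]$, random gates give expected cost $1/2$, and $c<D+1$ and $\epsilon>0$ are arbitrary constants.

\begin{enumerate}
\item \emph{State preparation and learning} (Theorem~\ref{th:state}). Assume that Ring-LWE is subexponentially hard, in the sense of Section~\ref{sec:assumptions}. Given a full description of a state prepared at depth $d$, no quantum algorithm running in time $\poly(n)\,2^{d^c}$ reaches cost $1/2-\epsilon$. This holds even if it may use depth $2^{d^{\nu}}$, for a constant $\nu>0$. Nor can it find any circuit with $n2^{d^\nu}$ gates that prepares the state with fidelity $\epsilon$. The same bound holds for learning a depth-$d$ unitary from queries.

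\item \emph{Quantum autoencoder} (Theorem~\ref{th:auto}). Assume only the exponential time hypothesis. No algorithm running in time $\poly(n)\,2^{d^c}$ distinguishes ensembles that are compressed perfectly at depth $d$ from those on which every circuit has cost at least $1/2-\epsilon$. In the second case the depth may exceed $d$ by any constant factor, and more.
\end{enumerate}

For the original ansatz ($D=1$) at depth $(\log n)^\kappa$, training thus takes polynomial time when $\kappa<1/2$ and superpolynomial time when $\kappa>1/2$. At depth $\log n$ it takes time $n^{(\log n)^{1\pm o(1)}}$.

The obvious reductions cannot prove such bounds. They hold a witness or a secret key in the qubits of a light cone, and on a ring these qubits have only $2^{O(d)}$ configurations. We store a secret of $d^{D+1-o(1)}$ bits in the \emph{gates}. The secret is then never present in the circuit all at once, and only $O(d^D)$ bits can cross any cut. We show that this restricted access is enough to evaluate a lattice-based pseudorandom function, and to decrypt data with the help of a probabilistically checkable proof (PCP).

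\section{Related Works}

\citet{Bittel2021} proved that training VQAs is NP-hard, and \citet{Koh2026} extended this to local minima. \citet{Senge2026} reports a quasi-polynomial lower bound for circuits with logarithmically many parameters. These reductions tailor the generators or the observable to the instance. Here the ansatz is a brickwork of independent gates, the observable is an average of single-qubit projectors, and the instance is carried by the input state. Bad local minima of shallow circuits \citep{Anschuetz2022,Huang2024} obstruct local search but do not bound general algorithms. Our results also complement the link between the absence of barren plateaus and classical simulability \citep{Cerezo2023}: a simulable model can be hard to train, even for a quantum computer.

\citet{Huang2024} learn depth-$d$ lattice unitaries, and \citet{Landau2024} learn their output states, with circuits of depth $O(d)$ in time $n^{O(d^{D+1})}$. For $D=1$ and $d=O(\log n)$, \citet{Kim2024} reach polynomial time by allowing output depth $2^{O(d)}$. \citet{Fefferman2024} and \citet{Arunachalam2026} recover random brickwork circuits of logarithmic depth in polynomial time. The latter work singles out the $\exp(O(d^2))$ search as the bottleneck in the worst case. Cryptographic lower bounds for learning have used pseudorandom states and unitaries \citep{Zhao2023,Schuster2024}. Indistinguishability from Haar-random objects cannot give bounds beyond $2^{O(d^D)}$, since tomography of a light cone breaks it in that time. To our knowledge, no superpolynomial lower bound was known for these problems on a ring at depth $O(\log n)$.

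Our proofs use several earlier ideas. That pseudorandom functions obstruct circuit minimization goes back to \citet{Razborov1997}; see \citet{Chia2022} and \citet{Li2026} for quantum versions. The pseudorandom function we use, its evaluation in the Fourier basis and its security argument are due to \citet{Banerjee2012}. The autoencoder reduction follows \citet{Hirahara2022} in sharing a secret according to a PCP and masking the shares with inner products of random keys. Our table lookup is a lattice version of the lookups with dirty qubits of \citet{Low2024}. The new steps are to fit these constructions into a space-time volume almost linear in the length of the secret, and to derive from them the largest possible gap in the local cost.

\section{Background}

This section fixes conventions and states the results and assumptions that we use.

\subsection{Preliminaries}

Logarithms are in base two. For a unit vector $\ket{\phi}$ we write $\phi=\ket{\phi}\bra{\phi}$, and the fidelity of a state $\sigma$ with it is $\bra{\phi}\sigma\ket{\phi}$. Trace distance and diamond distance are normalized to $[0,1]$. The lattice dimension $D$ is fixed, and implicit constants may depend on it. An algorithm \emph{solves} a problem if, for all large sizes, it succeeds on every valid input with probability at least $2/3$.

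We use the Hanson--Wright inequality \citep{Rudelson2013} in the following form. If $H$ is a real $m\times m$ matrix with $\|H\|_\infty\le1$ and $s$ is uniform in $\{\pm1\}^m$, then for $0<\theta\le1$,
\begin{equation}\label{eq:hw}
\Pr\left[\,|s^{T}Hs-\tr H|>\theta m\,\right]\le 2e^{-\Omega(\theta^2m)}.
\end{equation}

\subsection{Classical shadows using Pauli basis measurements}

Measuring each qubit of a copy of $\rho$ in a random Pauli basis gives one classical shadow. Write $\hat\rho_T$ for the average of the usual unbiased estimators from $T$ shadows. Take any $m$ observables of norm at most one, each acting on at most $k$ qubits. For $T=O(4^k\theta^{-2}\log(2m/\delta))$, with probability at least $1-\delta$, all their expectations in $\hat\rho_T$ are within $\theta$ of those in $\rho$ \citep{Huang2020,Sack2022}.

\subsection{Hardness assumptions}\label{sec:assumptions}

The randomized exponential time hypothesis (ETH) says that bounded-error algorithms for 3-SAT need time exponential in the number of variables. By the sparsification lemma \citep{Impagliazzo2001}, it rules out time $2^{N^{1-\Omega(1)}}$ on formulas of size $N$, which is all we need. Quantum ETH is the same statement for quantum algorithms. We combine these hypotheses with the following PCP.

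\begin{theorem}[\citealp{Moshkovitz2010}]\label{th:pcp}
For some $\mu\in(0,1)$, satisfiability has a polynomial-time verifier with the following properties. On a formula of size $N$, it uses $\log N+O(\log^{1-\mu}N)$ random bits to select seven symbols of a proof, each of $O(\log^{1-\mu}N)$ bits. A satisfiable formula has a proof that is always accepted. For an unsatisfiable formula, every proof is accepted with probability $2^{-\Omega(\log^\mu N)}$.
\end{theorem}

The second assumption concerns Ring-LWE \citep{Lyubashevsky2013}. Let $K$ be a power of two, let $q\equiv1\pmod{2K}$ be prime, and put $R_q=\mathbb{Z}_q[X]/(X^K+1)$. Let $\chi$ be an efficiently samplable distribution on integer polynomials of degree less than $K$, with coefficients of absolute value at most $K^2$. A standard choice is a truncated discrete Gaussian of width $K$. For a secret $s\sim\chi$, a sample is a pair $(a,as+e)$ with fresh uniform $a\in R_q$ and fresh $e\sim\chi$.

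For $0<\beta<1$, the assumption $\mathrm{RLWE}(\beta)$ is that some such $\chi$ and some $\gamma>0$ have the following property. Every quantum algorithm running in time $2^{K^\beta}$, with unrestricted access to samples, distinguishes them from uniform pairs with advantage at most $1/K$, for all large $K$ and all admissible $q\le2^{K^\gamma}$. The best known attacks need time $2^{\tilde\Omega(K/\log q)}$, which is consistent with $\mathrm{RLWE}(\beta)$ for every $\beta<1$. The summary in the introduction assumes it for every $\beta<1$. A single $\beta>1/2$ already excludes polynomial time on a ring at logarithmic depth.

\section{Light Cones and the Cost of Optimization}

In this section we define the training problem, develop the tools shared by the lower bounds, and prove the upper bound. Nothing essential is lost by taking $D=1$ on a first reading.

\subsection{Alternating layered ansatz}

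Place $n=\ell^D$ qubits on the torus $\mathbb{Z}_\ell^D$, with $\ell$ even. Its edges split into $2D$ perfect matchings, according to direction and parity. An \emph{ansatz circuit} of depth $d$ has $d$ layers, which cycle through the matchings and apply an arbitrary two-qubit gate to each edge. For $D=1$ this is the alternating layered ansatz.

For an input state $\rho$ and a set $B$ of qubits, the cost is
\begin{equation}\label{eq:cost}
C_{\rho,B}(U)=\frac1{|B|}\sum_{i\in B}\tr\big(W_i(U)\rho\big),\qquad W_i(U)=U^\dagger\ket{1}_i\!\bra{1}U .
\end{equation}
In state preparation, $\rho$ is pure and $B$ contains all qubits, and we write $C_\rho$. In the autoencoder, $\rho$ is the average state of an ensemble and $B$ is the register to be reset to zero. These are the costs used by \citet{Cerezo2021} and \citet{Basheer2022}.

On the ring, our lower bounds also hold when each brick is a single CNOT, or equivalently a CZ, between arbitrary one-qubit gates. The two CZ layers commute and square to the identity, so four consecutive layers cancel. Inserting $X$-rotations after the first or the third of them gives independent rotations $e^{i\theta X\otimes Z}$ on either matching. Three such rotations and one-qubit gates give any two-qubit gate. The depth therefore grows by a constant factor, which both reductions absorb.

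\subsection{Method}

The first two lemmas limit what an ansatz circuit can do. Let $A_i$ be the set of sites within distance $d$ of site $i$ in every coordinate.

\begin{lemma}\label{le:net}
At depth $d$, the operator $W_i(U)$ acts only on $A_i$ and depends only on the gates inside $A_i$. For $0<\theta<1$, the set of all these operators contains a $\theta$-net, in operator norm, of size $(2d/\theta)^{O(d^{D+1})}$.
\end{lemma}
\begin{proof}
In each layer, the gates that miss the current support cancel, and the others extend it by distance at most one. So at most $m=d(2d+1)^D$ gates matter. Moving each by $\theta/2m$ moves $W_i(U)$ by at most $\theta$, and the two-qubit unitaries have a net of this precision with $(2m/\theta)^{O(1)}$ elements.
\end{proof}

\begin{lemma}\label{le:entropy}
If $\sigma$ has entropy at least $n-a$, then $C_{\sigma,B}(U)\ge\frac12-\sqrt{a/(2|B|)}$ for every unitary $U$.
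\end{lemma}
\begin{proof}
Let $p=C_{\sigma,B}(U)$ and let $H_2$ be the binary entropy. Subadditivity for $U\sigma U^\dagger$ and concavity of $H_2$ give $n-a\le n-|B|+|B|H_2(p)$. Now use $H_2(p)\le1-2(p-\frac12)^2$.
\end{proof}

The next two lemmas construct circuits. A \emph{round of length $\tau$} divides the qubits into groups, orders each group as a line, and applies to each line a nearest-neighbour circuit of depth at most $\tau$. The groups need not respect the lattice. A \emph{step} is a layer of disjoint gates on at most three qubits each, in arbitrary positions. A step is a round of length $O(1)$. Likewise, running $m$ gates of bounded size in each of several disjoint groups of $b$ qubits is a round of length $O(mb)$.

\begin{lemma}\label{le:round}
On a cube of side $w$, a round of length $\tau$ can be implemented exactly by an ansatz circuit of depth $O(w+\tau)$ whose other gates are identities.
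\end{lemma}
\begin{proof}
Any permutation of the sites of the cube can be realized by $(2D-1)w$ layers of nearest-neighbour swaps \citep{Alon1994}. Move the groups to consecutive segments of a Hamiltonian path of the cube, run their circuits, and move them back. Each nearest-neighbour layer splits into $2D$ ansatz layers.
\end{proof}

We now show that a circuit of depth about $L$ is a read-only memory for $L^{D+1}$ bits. It needs no initialized workspace, which will matter for the autoencoder.

\begin{lemma}\label{le:lookup}
Let $\lambda\le L$ be powers of two, and let $T$ be a table of at most $L^{D+1}/\lambda$ words in $\F^\lambda$. Suppose a cube of side $4L$ holds an address register $v$, a word register $o$, and $3L^D$ scratch qubits. There is an ansatz circuit of depth $O(L\log^2L)$ that, on every basis state, adds $T[v]$ to $o$ and otherwise changes only the scratch bits.
\end{lemma}
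\begin{proof}
Split the scratch into registers $X,Y,Z$ of $L^D$ bits. Index $X$ and $Y$ by pairs $(j,c)$ with $0\le j<L^{D-1}$ and $0\le c<L$. Store the table in $L\times L$ binary matrices $A^{(j)}$, so that the word with address $v=(j,c,k)$ occupies rows $k\lambda,\dots,k\lambda+\lambda-1$ of column $c$ of $A^{(j)}$. We use three operations.
\begin{itemize}
\item \textsf{Multiply} adds $A^{(j)}X_{j,\cdot}$ to $Y_{j,\cdot}$ for every $j$.
\item \textsf{Flip} flips the addressed bit $X_{j,c}$.
\item \textsf{Read} adds the addressed bits $Y_{j,k\lambda},\dots,Y_{j,k\lambda+\lambda-1}$ to $o$.
\end{itemize}
Apply \textsf{Read}, \textsf{Multiply}, \textsf{Flip}, \textsf{Multiply}, \textsf{Read}. By linearity, the middle three operations add column $c$ of $A^{(j)}$ to $Y_{j,\cdot}$. Hence the two reads together add $T[v]$ to $o$.

For \textsf{Multiply}, put $X_{j,\cdot}$ and $Y_{j,\cdot}$ side by side on a line. Pass them through each other with $2L-1$ layers of swaps. Each bit of $X_{j,\cdot}$ meets each bit of $Y_{j,\cdot}$ exactly once. At that meeting, apply a CNOT if the corresponding matrix entry is $1$. Then swap the registers back. Done for all $j$ in parallel, this is one round of length $O(L)$.

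For \textsf{Flip} and \textsf{Read}, it suffices to permute a register by $i\mapsto i\oplus p$, where $p$ is $(j,c)$ or $(j,k\lambda)$. We then act on its first entries and permute again. Each address bit $b$ of $p$ controls a layer of disjoint swaps. Give each swap its own bit of $Z$. Apply the swaps controlled by these bits, add $b$ to every bit of $Z$, and apply the controlled swaps again. The net effect is to swap exactly when $b=1$.

To add $b$ to every bit of $Z$, let $\Gamma$ be a CNOT tree of depth $O(\log L)$ that maps $(1,0,\dots,0)$ to $(1,\dots,1)$. Apply $\Gamma^{-1}$, add $b$ to the first bit, and apply $\Gamma$. Altogether \textsf{Flip} and \textsf{Read} take $O(\log^2L)$ steps, and Lemma~\ref{le:round} gives the depth.
\end{proof}

\subsection{Sample and time complexity}

The upper bound is a routine combination of ALSO with the shifting technique of \citet{Hochbaum1985}. We include it to show that the lower bounds are tight.

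\begin{theorem}\label{th:upper}
Fix $\epsilon,\delta\in(0,1)$. For any $\rho$, $B$ and $d\geq2$, a classical algorithm given $2^{O(d^D)}\log n$ shadows of $\rho$ finds, with probability at least $1-\delta$, a depth-$d$ ansatz circuit whose cost is within $\epsilon$ of the minimum. It runs in time $\poly(n)\,2^{O(d^{D+1}\log d)}$.
\end{theorem}
\begin{proof}
Let $k=(2d+1)^D$. Estimate every Pauli operator supported in some $A_i$ to accuracy $4^{-k}\epsilon/8$. The Pauli coefficients of $W_i(U)$ have absolute value at most one. Hence $|\tr(W_i(U)(\hat\rho_T-\rho))|\le\epsilon/8$ for all $i$ and all $U$ at once.

Let $s=\lceil8Dd/\epsilon\rceil$. Cut the torus into boxes with sides between $s$ and $2s$, or keep it as one box if $\ell<2s$. Call $i\in B$ good if $A_i$ lies in one box. Under a random translation of the partition, $i$ fails to be good with probability at most $2Dd/s\le\epsilon/4$. Try all translations and keep one for which at most $\epsilon|B|/4$ sites are not good.

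Good sites in different boxes depend on disjoint sets of gates. In each box, minimize the estimated sum of the good terms by exhaustive search. Take the gates from the net in the proof of Lemma~\ref{le:net}, with $\theta=\epsilon/8$, and set gates between boxes to the identity. A box has $O(d^{D+1})$ gates, which gives the running time. The excess cost is at most $\epsilon/4$ from discarded sites, $\epsilon/4$ from estimation and $\epsilon/8$ from the net.
\end{proof}

\section{Applications}

We now prove the lower bounds for the two applications of ALSO. We state them for $d=\lceil\log^\kappa n\rceil$ and time $2^{d^c}$, with $\kappa>0$ and $c>1/\kappa$, so that this time is superpolynomial in $n$. Consecutive admissible values of $\log^\kappa n$ differ by $o(1)$. A reduction may therefore choose a large $d$ first and then a matching $n$. We then have $\log n=(1+o(1))d^{1/\kappa}$, so $\ell$ exceeds every polynomial in $d$.

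\subsection{The state preparation problem}

\begin{theorem}\label{th:state}
Assume $\mathrm{RLWE}(\beta)$. Fix $\epsilon,\kappa>0$ and $c$ with $1/\kappa<c<(D+1)\beta$. There is $\nu>0$ such that, for $d=\lceil\log^\kappa n\rceil$ and $d'=\lfloor2^{d^\nu}\rfloor$, no quantum algorithm running in time $2^{d^c}$ solves any of the following problems.
\begin{enumerate}
\item[(a)] Given a pure state $\psi$ for which some depth-$d$ ansatz circuit has cost zero, find a depth-$d'$ ansatz circuit $U$ with $C_\psi(U)\le\frac12-\epsilon$.
\item[(b)] Given the output state $\psi$ of a depth-$d$ ansatz circuit, find a circuit with at most $nd'$ two-qubit gates that prepares $\psi$ with fidelity at least $\epsilon$.
\item[(c)] Given query access to a depth-$d$ ansatz circuit and its inverse, find a circuit with at most $nd'$ two-qubit gates that is within diamond distance $1-\epsilon$ of it.
\end{enumerate}
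In (b) and (c), the output may use ancillas and arbitrary connectivity. In (a) and (b), this holds even if the algorithm is given an exact description of $\psi$, of size $n^{1+o(1)}$, as a tensor product of sparse vectors.
\end{theorem}

We first describe the hard states. Let $L$ be a large power of two, and put
\[
P=L^D,\qquad K=PL,\qquad t=\lceil K^\eta\rceil,
\]
where $\eta>0$ is a small constant chosen later. Let $q$ be the least prime congruent to $1$ modulo $K^{10t}$. Linnik's theorem bounds the least prime congruent to $1$ modulo $m$ by $m^{O(1)}$, so $K^{10t}<q\le K^{O(t)}$. Thus $\log q\le t^2$ for large $K$. Below, the exponent in $t^{O(1)}$ never depends on $\eta$.

A \emph{block} has $w^D$ qubits, of which $t$ are inputs and $rP$ are outputs. Lemma~\ref{le:ring} will fix $w$ and $r$. A \emph{table} $F$ consists of functions $F_0:\{0,1\}^t\to\{0,1\}$ and $F_1:\{0,1\}^t\to\{0,1\}^{rP}$. It defines the block state
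\begin{equation}\label{eq:block}
\ket{\phi_F}=2^{-t/2}\sum_{x\in\{0,1\}^t}(-1)^{F_0(x)}\ket{x}\ket{F_1(x)}\ket{0\cdots0}.
\end{equation}
For $z\in\mathbb{Z}_q$, let $\lfloor z\rceil$ be $0$ if $z\in\{0,\dots,(q-1)/2\}$ and $1$ otherwise. For $u\in R_q$, let $u_j$ be the coefficient of $X^j$. Given ring elements $G_y(x)$, for $0\le y\le r$ and $x\in\{0,1\}^t$, their \emph{rounding} is the table
\[
F_0(x)=\lfloor G_0(x)_0\rceil,\qquad F_1(x)=\big(\lfloor G_y(x)_{Lp}\rceil\big)_{1\le y\le r,\ 0\le p<P}.
\]

For small $\eta$, a single ring element is too large to fit in a block. The next lemma shows that the block can nevertheless round products of ring elements.

\begin{lemma}\label{le:ring}
There are $w=Lt^{O(1)}$ and $r=t^{O(1)}$, with $rP\ge(1-2/t)w^D$, such that the following holds. Let $a_0,\dots,a_r,s_1,\dots,s_t\in R_q$, and let $F$ be the rounding of
\begin{equation}\label{eq:prf}
G_y(x)=a_y\prod_{j=1}^t s_j^{x_j}.
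\end{equation}
On a cube of side $w$, some circuit preparing $\ket{\phi_F}$ and its inverse both have ansatz depth $Lt^{O(1)}$.
\end{lemma}
\begin{proof}
Let $\omega\in\mathbb{Z}_q$ have order $2K$. Then $\zeta=\omega^{2L}$ has order $P$. For $0\le k<K$, the map $u\mapsto\hat u(k)=u(\omega^{2k+1})$ is a ring homomorphism from $R_q$ to $\mathbb{Z}_q$. Fourier inversion gives $u_j=K^{-1}\sum_k\hat u(k)\omega^{-(2k+1)j}$. For $j=Lp$, the weight of $\hat u(k)$ depends only on $k$ modulo $P$. Hence
\begin{equation}\label{eq:fold}
G_y(x)_{Lp}=K^{-1}\omega^{-Lp}\sum_{m=0}^{P-1}\zeta^{-mp}\sigma_m,\qquad
\sigma_m=\sum_{k\equiv m\ (\mathrm{mod}\ P)}\hat a_y(k)\prod_{j=1}^t\hat s_j(k)^{x_j}.
\end{equation}
Each $\sigma_m$ has $L$ terms and depends only on $x$ and on constants.

Apply Hadamard gates to the input qubits. Copy $x$ into $P$ groups of $t^{O(1)}$ work qubits, in $O(\log P)$ steps. Then do the following for $y=0,\dots,r$.
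\begin{enumerate}
\item Group $m$ computes $\sigma_m$. For each of its $L$ terms, it computes the product with the constants wired into the gates, adds it to an accumulator modulo $q$, and uncomputes the product. This is one round of length $Lt^{O(1)}$.
\item A fast Fourier transform of length $P$ computes the coefficients in Eq.~\eqref{eq:fold}, which are then rounded. This is a Boolean circuit with bounded fan-in and fan-out, of size $Pt^{O(1)}$ and depth $t^{O(1)}$. With a fresh work qubit for each gate, it takes $t^{O(1)}$ steps.
\item If $y=0$, apply a Pauli $Z$ to the first rounded bit. Otherwise copy the $P$ rounded bits to their output qubits. Then undo items 2 and 1.
\end{enumerate}
Finally erase the copies of $x$. The resulting state is $\ket{\phi_F}$.

The work qubits are reused for every $y$. Together with the inputs, they number at most $hP$, for an integer $h=t^{O(1)}$ that does not depend on $r$. Let $w$ be the least integer with $w^D\ge thP$, and let $r=\lfloor w^D/P\rfloor-h$. Then $w^D-rP\le(h+1)P\le2w^D/t$. We have used $t^{O(1)}$ rounds of length $Lt^{O(1)}$, and the inverse of a round is a round. Lemma~\ref{le:round} finishes the proof.
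\end{proof}

Uniformly random tables behave very differently.

\begin{lemma}\label{le:random}
Suppose $\log n\le K$ and $\log d'=o(t)$. Let $\psi$ consist of $J$ disjoint blocks with independent uniform tables, with all other qubits in $\ket0$. With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item[(i)] If $Jw^D=(1-o(1))n$, every depth-$d'$ ansatz circuit has $C_\psi(U)\ge\frac12-o(1)$.
\item[(ii)] If $Jw^D=\Omega(n)$, no circuit with $nd'$ two-qubit gates prepares the product of the $J$ block states with fidelity above $\epsilon/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar\phi$ be the block state that is maximally mixed on the inputs and outputs, and $\ket{0}$ elsewhere. We claim that, for any fixed operator $0\le A\le\mathds1$ and $0<\theta\le1$,
\begin{equation}\label{eq:conc}
\Pr_F\left[\,|\tr(A\phi_F)-\tr(A\bar\phi)|>\theta\,\right]\le4e^{-\Omega(\theta^22^t)}.
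\end{equation}
Put $H_{xx'}=\mathrm{Re}\bra{x,F_1(x),0}A\ket{x',F_1(x'),0}$. Then $\|H\|_\infty\le1$ and $\tr(A\phi_F)=2^{-t}s^THs$, where $s_x=(-1)^{F_0(x)}$. For fixed $F_1$, Eq.~\eqref{eq:hw} bounds the probability that this differs from $2^{-t}\tr H$ by more than $\theta/2$. In turn, $2^{-t}\tr H$ is an average of $2^t$ independent variables in $[0,1]$, and its mean is $\tr(A\bar\phi)$. Hoeffding's inequality gives the claim.

(i) Let $\bar\psi$ be $\psi$ with every block replaced by $\bar\phi$. Fix an operator $W$ in a $1/t$-net from Lemma~\ref{le:net}, at depth $d'$. It meets at most $(2d'+1)^D=2^{o(t)}$ blocks. Replace these by $\bar\phi$ one at a time. Each replacement changes the expectation of $W$ by $\tr(A(\bar\phi-\phi_F))$, where $0\le A\le\mathds1$ is independent of that block's table. Apply Eq.~\eqref{eq:conc} with $\theta=2^{-t/4}$. We get $|\tr(W(\psi-\bar\psi))|\le2^{-t/4+o(t)}$, except with probability $\exp(-\Omega(2^{t/2}))$.

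The nets of all $n$ sites have $\exp(2^{o(t)})$ elements in total. By a union bound, $C_\psi(U)=C_{\bar\psi}(U)\pm o(1)$ for all $U$ of depth $d'$. The entropy of $\bar\psi$ is at least $JrP=(1-o(1))n$, so Lemma~\ref{le:entropy} gives (i).

(ii) Such a circuit touches at most $2nd'$ qubits. So the possible output states have an $\epsilon/4$-net, in trace distance, of size $\exp(O(nd'\log(nd')))=\exp(n2^{o(t)})$. Fix $\sigma$ in this net. If its fidelity with the product is at least $\epsilon/4$, then every block marginal $\sigma_j$ has fidelity at least $\epsilon/4$ with its block state. These $J$ events are independent. Since $\tr(\sigma_j\bar\phi)\le2^{-t}$, Eq.~\eqref{eq:conc} bounds their joint probability by $\exp(-\Omega(J2^t))$. As $J2^t=n2^{t-o(t)}$, a union bound gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:state}]
Put $d=Lt^{c_1}$, where $c_1$ is a sufficiently large integer independent of $\eta$, and choose a matching $n$. Then $d=K^{1/(D+1)+c_1\eta+o(1)}$. Take $\eta$ so small that, for large $K$,
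\[
q\le2^{K^\gamma},\qquad d^c=o(K^\beta),\qquad t=o(\log n),\qquad d=o(K).
\]
With $\nu=\eta$, we have $\log d'=o(t)$ and $\log n\le K$. We turn an algorithm for (a) or (b) into a Ring-LWE distinguisher, and treat (c) at the end.

\emph{Hybrid distributions.} Place $\lfloor\ell/w\rfloor^D$ disjoint cubes of side $w$ in the torus, one for each block. They cover $(1-o(1))n$ sites. Draw $s_1,\dots,s_t\sim\chi$, shared by all blocks. For each block and each $y$, define ring elements on the nodes of a binary tree by
\begin{equation}\label{eq:tree}
G_y(x0)=G_y(x),\qquad G_y(x1)=G_y(x)s_j+e\qquad(x\in\{0,1\}^{j-1}),
\end{equation}
with a fresh $e\sim\chi$ each time. Let $\mathcal H_j$ be the joint distribution of all leaves when the entries at level $j$ are independent and uniform, and later levels follow Eq.~\eqref{eq:tree}.

Under $\mathcal H_t$, the leaves are uniform. Under $\mathcal H_0$, they equal the products in Eq.~\eqref{eq:prf} up to an error, where $a_y$ is the root. One level turns a bound $b$ on the error coefficients into $K^3b+K^2$. So the error coefficients at the leaves are at most $\Delta=K^{4t}$ in absolute value.

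\emph{From leaves to a state.} Let $I=\{\Delta+1,\dots,(q-1)/2-\Delta\}$. Call a block \emph{safe} if all coefficients of all its leaves lie in $I\cup(-I)$. Define $\psi$ by giving each safe block the state $\phi_F$, where $F$ is the rounding of its leaves, and setting all other qubits to $\ket0$. Its description has size $n2^{O(t)}=n^{1+o(1)}$.

An error of size at most $\Delta$ does not change the rounding of an element of $I\cup(-I)$. Under $\mathcal H_0$, Lemma~\ref{le:ring} therefore applies to every safe block. So $\psi$ is always a valid input for (a) and (b).

Under $\mathcal H_t$, a block is unsafe with probability at most $(r+1)2^tK(4\Delta+1)/q=o(1)$. By Markov's inequality, with probability $1-o(1)$ all but an $o(1)$ fraction of the blocks are safe. Conditioned on the set of safe blocks, their tables are independent and exactly uniform, because $I$ rounds to $0$ and $-I$ rounds to $1$. So Lemma~\ref{le:random} applies.

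\emph{The distinguisher.} Given the leaves, run the assumed algorithm on $\psi$ for $2^{d^c}$ steps. Reject unless it returns a circuit of the permitted form. Estimate the cost or fidelity of that circuit to accuracy $\epsilon/10$, with failure probability $o(1)$, by running it and measuring. This is possible because the tables give a circuit of size $n2^{O(t)}$ for $\psi$. Accept if the estimated cost is at most $\frac12-\epsilon/2$ in (a), or the estimated fidelity is at least $3\epsilon/4$ in (b). The acceptance probability is at least $2/3-o(1)$ under $\mathcal H_0$ and is $o(1)$ under $\mathcal H_t$.

Given challenge samples, choose $j\in\{1,\dots,t\}$ at random. Use one sample as each pair of siblings $(G_y(x0),G_y(x1))$ at level $j$. Generate the later levels by Eq.~\eqref{eq:tree}, and run the test above. Ring-LWE samples give $\mathcal H_{j-1}$, and uniform samples give $\mathcal H_j$. The advantage is at least $1/(2t)>1/K$, and the time is $2^{O(d^c)}\le2^{K^\beta}$. This contradicts $\mathrm{RLWE}(\beta)$.

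\emph{Part (c).} We need a shallow unitary whose action on every input is determined by the table. Give each block a cube of side $3w$, divided into $w^D$ cells of side $3$. Each cell holds one block qubit and one control qubit. Prepare the controls in $(\ket{\mathbf 0}-\ket{\mathbf 1})/\sqrt2$, where $\mathbf 0$ and $\mathbf 1$ are the constant strings, in $O(\log w)$ steps. Then run the circuit of Lemma~\ref{le:ring}, controlling each gate by a control qubit from one of its cells. This gives a circuit $V$ of depth $Lt^{O(1)}$ that prepares
\[
\ket{\xi_F}=\big(\ket{\mathbf 0}\ket{0\cdots0}-\ket{\mathbf 1}\ket{\phi_F}\big)/\sqrt2 .
\]
A NOT gate with $m$ controls has an exact circuit of $O(\log^3m)$ steps, using one extra qubit in an arbitrary state \citep{Claudon2024}. Conjugating the reflection about the all-zero state by $V$, we see that $R_F=\mathds1-2\xi_F$ has depth $Lt^{O(1)}\le d$. Moreover, $R_F$ maps the all-zero state to $\ket{\mathbf 1}\ket{\phi_F}$.

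Let the unknown unitary be $R_F$ on safe blocks and the identity elsewhere. It is a valid input under $\mathcal H_0$. For any leaves, the distinguisher can answer a query from the tables in time $n2^{O(t)}$. A solution to (c), applied to $\ket{0^n}$, prepares the product of the safe block states with fidelity at least $\epsilon$. Lemma~\ref{le:random}(ii) and the test for (b) give the same contradiction.
\end{proof}

The algorithms of \citet{Landau2024} and \citet{Huang2024} solve (b) and (c) in time $n^{O(d^{D+1})}$. Time $n^{O(d^{c'})}$ with $c'<D+1$ would equal $2^{O(d^{c'+1/\kappa})}$, which Theorem~\ref{th:state} excludes for large $\kappa$ and $\beta$ close to $1$. Their exponent is therefore optimal under the assumption. The theorem also shows that the polynomial-time learners for random circuits of logarithmic depth have no worst-case counterpart, even with polylogarithmic output depth.

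\subsection{Quantum autoencoder}

For the autoencoder, no cryptographic assumption is needed.

\begin{theorem}\label{th:auto}
Let $\mu$ be as in Theorem~\ref{th:pcp}. Fix $\epsilon,\kappa>0$ and $c$ with $1/\kappa<c<D+1$. Let $d=\lceil\log^\kappa n\rceil$ and $d'=\lfloor d\,2^{(\log d)^{\mu/2}}\rfloor$. Under randomized ETH, no randomized algorithm running in time $2^{d^c}$ distinguishes the following cases, given $\rho$ and $B$.
\begin{itemize}
\item Yes: some depth-$d$ ansatz circuit has $C_{\rho,B}(U)=0$.
\item No: every depth-$d'$ ansatz circuit has $C_{\rho,B}(U)>\frac12-\epsilon$.
\end{itemize}
Nor can such an algorithm find, in the Yes case, a depth-$d'$ ansatz circuit of cost at most $\frac12-\epsilon$. This holds even when $\rho$ is an explicitly listed mixture of basis states on $d^{o(1)}$ qubits, tensored with the maximally mixed state. Under quantum ETH, the same holds for quantum algorithms.
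\end{theorem}

The ensemble will satisfy linear equations whose coefficients are random keys, one key for each possible symbol at each location of a PCP proof. A correct proof selects a set of keys that fits in the circuit and suffices for compression. Without a correct proof, a circuit would need more keys than its light cone can hold.

\begin{proof}
Take a formula of size $N$ and the verifier of Theorem~\ref{th:pcp}. Let $\Sigma$ be its alphabet and $M$ its number of random strings. After adding unused random bits, we have $N\le M\le N^{1+o(1)}$ and $|\Sigma|=N^{o(1)}$. Fix an integer $g=2^{\Theta(\log^\mu N)}$ such that the soundness error is at most $g^{-16}$. By adding dummy positions, we may assume that the positions $v_1(r),\dots,v_7(r)$ read on each random string $r$ are distinct.

\emph{Slots and tests.} If position $v$ is read on $\deg v$ random strings, give it $\deg v$ \emph{slots}. There are $7M$ slots in all. A \emph{test} is a tuple $e=(r,k_1,\dots,k_7)\in\{0,\dots,M-1\}^8$. Its $j$th slot $u_j(e)$ is slot number $k_j\bmod\deg v_j(r)$ of position $v_j(r)$. A uniform test uses a given slot of $v$ with probability at most
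\begin{equation}\label{eq:slot}
\frac{\deg v}{M}\cdot\frac{2}{\deg v}=\frac2M .
\end{equation}
Call $\alpha\in\Sigma^7$ \emph{accepting} for $e$ if the verifier accepts these answers on $r$.

\emph{The ensemble.} Put $E=g|\Sigma|^7$ and $Q=7EM^8g^24^E$. Let $\lambda$ be the least power of two with $2^{\lambda/2}\ge7M|\Sigma|Q$. Then $g\le\lambda=N^{o(1)}$. For each slot $u$ and symbol $\sigma\in\Sigma$, draw an independent uniform key $f_{u,\sigma}\in\F^\lambda$. Write
\[
f_{e,\alpha}=\big(f_{u_1(e),\alpha_1},\dots,f_{u_7(e),\alpha_7}\big)\in\F^{7\lambda}.
\]
A data string consists of a test $e$, bits $b_i$ and $y_{i,\alpha}$, and vectors $z_{i,\alpha}\in\F^{7\lambda}$, for $1\le i\le g$ and $\alpha\in\Sigma^7$. It has $N^{o(1)}$ bits. To sample it, choose $e$ uniformly. Then choose $(b,y,z)$ uniformly from the subspace $V_e$ defined by
\begin{equation}\label{eq:share}
b_i+y_{i,\alpha}+\langle z_{i,\alpha},f_{e,\alpha}\rangle=0\qquad\text{for all $i$ and all $\alpha$ accepting for $e$.}
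\end{equation}

Let $L$ be the least power of two with $L^{D+1}\ge7M\lambda$. Put $d=\lceil L\log^3N\rceil=N^{1/(D+1)+o(1)}$, and choose a matching $n$. Inside a cube of side $4L$, place the data string and $a=\log^{O(1)}N$ clean qubits in $\ket0$, enough for the circuit below. All other qubits of the torus are maximally mixed. This defines $\rho$. The register $B$ consists of $b_1,\dots,b_g$.

\emph{Satisfiable formulas.} Let $\Pi$ be a proof that is always accepted, and let $\alpha^*$ be its answers on $r$. Number the slots so that those of each position are consecutive. The table $T_1$ stores, for each $r$, the answers $\alpha^*$ and the degree and first slot of each $v_j(r)$. Its words have $O(\log N)$ bits. The table $T_2$ stores $f_{u,\Pi(v)}$ for each slot $u$ of each position $v$.

Both tables fit Lemma~\ref{le:lookup}. We use maximally mixed qubits of the cube as scratch, and another $7\lambda$ of them as a register $o$. On any basis state in the support of $\rho$, the circuit does the following.
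\begin{enumerate}
\item Look up $T_1[r]$ into the clean qubits, and compute $u_1(e),\dots,u_7(e)$ there.
\item Add $y_{i,\alpha^*}+\langle z_{i,\alpha^*},o\rangle$ to $b_i$, for every $i$.
\item With seven lookups in $T_2$, add $f_{e,\alpha^*}$ to $o$.
\item Add $\langle z_{i,\alpha^*},o\rangle$ to $b_i$, for every $i$.
\end{enumerate}
The initial value of $o$ cancels. Since $\alpha^*$ is accepting, Eq.~\eqref{eq:share} shows that every $b_i$ ends at zero.

To implement items 2 and 4, run through $\alpha\in\Sigma^7$. Compute a flag for $\alpha=\alpha^*$ in the clean qubits, apply NOT gates with at most three controls, and erase the flag. Apart from the eight lookups, the circuit has $N^{o(1)}$ gates on $N^{o(1)}$ qubits. By Lemmas~\ref{le:round} and~\ref{le:lookup}, its depth is $O(L\log^2L)+N^{o(1)}\le d$. So we are in the Yes case.

\emph{Unsatisfiable formulas: few keys cover few tests.} Say that a set $S$ of slot--symbol pairs \emph{covers} $e$ if it contains all seven pairs $(u_j(e),\alpha_j)$ for some accepting $\alpha$. We claim that if $|S|\le gM$, then $S$ covers at most a $3/g$ fraction of the tests.

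Call a slot heavy if it occurs in more than $g^2$ pairs of $S$. There are at most $M/g$ heavy slots. By Eq.~\eqref{eq:slot}, at most a $2/g$ fraction of the tests use one. Let $p$ be the fraction of tests that are covered and use no heavy slot.

Build a random proof as follows. Independently for each position $v$ that is ever read, choose $k$ uniformly in $\{0,\dots,M-1\}$ and take slot $k\bmod\deg v$. Write a random symbol paired with that slot in $S$, or any symbol if there is none. The seven positions of $r$ are distinct, so $r$ and their chosen slots are distributed as in a uniform test. The verifier thus accepts with probability at least $pg^{-14}$. Soundness gives $p\le g^{-2}$, which proves the claim.

\emph{Unsatisfiable formulas: a fixed observable.} Let $\bar\rho$ be $\ket0$ on the clean qubits and maximally mixed elsewhere. Fix an operator $0\le W\le\mathds1$ that does not depend on the keys. We claim that
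\begin{equation}\label{eq:fool}
\Pr_f\left[\,|\tr(W\rho)-\tr(W\bar\rho)|>4/g\,\right]\le2^{-gM\lambda/2}.
\end{equation}
Let $h_e(b,y,z)\in[0,1]$ be the expectation of $W$ when the data string is $(e,b,y,z)$ and the other qubits are as in $\rho$. This function does not depend on the keys. Write $\hat h_e(\xi)=\mathbb E_x[h_e(x)(-1)^{\langle\xi,x\rangle}]$, with $x=(b,y,z)$ uniform. Call $\xi$ \emph{large} for $e$ if $|\hat h_e(\xi)|\ge2^{-E}/g$. By Parseval's identity, each test has at most $g^24^E$ large vectors. The $z$-part of each consists of $7E$ words of length $\lambda$. Let $\mathcal L\subseteq\F^\lambda$ collect these words over all tests. Then $|\mathcal L|\le Q$.

Let $S=\{(u,\sigma):f_{u,\sigma}\in\mathcal L\}$. Each of the $7M|\Sigma|$ pairs belongs to $S$ independently, with probability at most $Q2^{-\lambda}$. Hence
\[
\Pr\big[|S|\ge gM\big]\le\big(7M|\Sigma|\,Q\,2^{-\lambda}\big)^{gM}\le2^{-gM\lambda/2}.
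\]
Suppose that $|S|<gM$, and let $e$ be a test that $S$ does not cover. We have
\[
\mathbb E_{x\in V_e}h_e(x)-\mathbb E_xh_e(x)=\sum_{\xi\in V_e^\perp\setminus\{0\}}\hat h_e(\xi).
\]
The space $V_e^\perp$ is spanned by the at most $E$ equations in Eq.~\eqref{eq:share}, and each $z_{i,\alpha}$ occurs in at most one of them. So every nonzero $\xi\in V_e^\perp$ has $f_{e,\alpha}$ as its $z_{i,\alpha}$-part, for some $i$ and some accepting $\alpha$. If $\xi$ were large, $S$ would cover $e$. The sum therefore has absolute value at most $2^E\cdot2^{-E}/g=1/g$. Covered tests contribute at most $3/g$ to the average over $e$. This proves Eq.~\eqref{eq:fool}.

\emph{Unsatisfiable formulas: all circuits.} For each $i\in B$, take the $1/g$-net of Lemma~\ref{le:net} at depth $d'$. The logarithm of the total number of net elements is
\[
O\big(d'^{\,D+1}\log(gd')\big)=M\lambda\,2^{O(\log^{\mu/2}N)}=o(gM\lambda).
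\]
By Eq.~\eqref{eq:fool} and a union bound, with probability $1-o(1)$ every depth-$d'$ ansatz circuit satisfies
\[
C_{\rho,B}(U)\ \ge\ C_{\bar\rho,B}(U)-\frac6g\ \ge\ \frac12-\sqrt{\frac a{2g}}-\frac6g\ =\ \frac12-o(1).
\]
The second inequality is Lemma~\ref{le:entropy}. So we are in the No case.

\emph{Running time.} The instance can be written in time $\poly(n,N)\,2^{N^{o(1)}}$, and $n\le2^{d^c}$. A distinguishing algorithm would thus decide satisfiability in time $2^{N^{c/(D+1)+o(1)}}$. Given a search algorithm instead, run it for $2^{d^c}$ steps. Accept if it returns a depth-$d'$ ansatz circuit whose cost, computed to accuracy $\epsilon/4$, is at most $\frac12-\epsilon/2$. By Lemma~\ref{le:net}, this check takes time $\poly(n)\,2^{O(d'^D)}$, and $d'^D=N^{D/(D+1)+o(1)}$. Either algorithm contradicts the corresponding form of ETH.
\end{proof}

\section{Conclusion and Future direction}

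Evaluating a local cost from shadows takes time exponential in the number of qubits of a light cone. We have shown that minimizing it takes time exponential in the number of gates, up to a $1\pm o(1)$ power of that number. On a $D$-dimensional lattice, ALSO is efficient up to depth $(\log n)^{1/D}$, while worst-case training stops being efficient at depth $(\log n)^{1/(D+1)+o(1)}$. More measurements do not help, since the hard inputs are known exactly. The lower bounds are conditional, asymptotic and worst-case. They do not conflict with the evaluation guarantee of \citet{Basheer2022} or with their experiments.

Two gaps remain. On a ring at logarithmic depth, we exclude efficient learning with output depth $2^{d^\nu}$ for a small $\nu$, while output depth $2^{O(d)}$ is achievable \citep{Kim2024}. It would be useful to know whether $2^{o(d)}$ is possible. We also do not know whether ETH alone gives the tight bound for state preparation when cost zero is attainable.

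\end{document}
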